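# A Deflated Conjugate Gradient Method with a Dimension-Free Local Linear Rate under Fourth-Order Growth and a Hessian Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Conjugate Gradient Method (CGM) is attractive for large problems because it needs only gradients and a few vectors. Many such problems have a singular Hessian at the solution. Under fourth-order growth, Davis, Drusvyatskiy and Jiang showed that $O(\log^2(1/\varepsilon))$ gradients suffice locally to come within distance $\varepsilon$ of the minimizers. In this study, the second logarithm is removed. We assume that the derivatives of orders two to five are bounded by one, that the function has fourth-order growth, and that the nonzero Hessian eigenvalues at the minimizers are at least $1/\kappa$. A four-term Polak–Ribière–Polyak direction is applied to a deflated and preconditioned optimality system. Given the constants of the problem and a sufficiently close starting point, the method needs $O(\sqrt\kappa\,\log\kappa\,\log(1/\varepsilon))$ gradients in exact arithmetic and stores a fixed number of vectors. Neither this bound nor the starting radius depends on the dimension or on the rank of the Hessian. For a fixed small growth constant and $\varepsilon\to0$, the bound is optimal among deterministic first-order methods up to the factor $\log\kappa$. Without the eigenvalue gap, or with only fifth-order growth, every dimension-free bound for such methods is at least a power of $1/\varepsilon$.

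**Keywords:** Conjugate gradient method; Singular minimizer; Fourth-order growth; Deflation; Oracle complexity

## 1. Introduction

Consider the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $f$ is smooth and $n$ is large. Let $S$ be the set of minimizers and $f^*$ the minimum value. From a point $x_1$, a CGM generates

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad \alpha_k>0. \tag{2}$$

Write $g_k=\nabla f(x_k)$ and $y_{k-1}=g_k-g_{k-1}$. The Polak–Ribière–Polyak (PRP) method [1] uses $d_1=-g_1$ and

$$d_k=-g_k+\beta_k^{PRP}d_{k-1},\qquad \beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}.$$

In 2001, Dai and Liao [2] corrected the CG coefficient by a multiple of $g_k^Ts_{k-1}$. In 2006, Zhang, Zhou and Li [3] added a multiple of $y_{k-1}$ to the PRP direction, which makes descent independent of the line search. Alhawarat et al. [4] used corrections of both kinds in the four-term direction

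$$d_k=-g_k+\frac{g_k^Ty_{k-1}-t\,g_k^Ts_{k-1}}{\|g_{k-1}\|^2}\,d_{k-1}-\frac{g_k^Td_{k-1}}{\|g_{k-1}\|^2}\,(y_{k-1}+s_{k-1}),\qquad t>0. \tag{3}$$

No rate is given in [4], and several of its experiments lie outside the classical theory of rates. The test functions QUARTC and Extended Tridiagonal 1 have singular Hessians at their minimizers. So does the robotic model, which has three unknowns and two residuals. This raises a question about large-scale methods in general: must a singular Hessian slow down a method that uses only gradients and a few vectors?

In 1972, Cohen [5] proved $n$-step quadratic convergence of the restarted CGM when the Hessian is positive definite. Linear convergence of gradient methods extends to non-isolated minimizers under quadratic growth; see Rebjock and Boumal [6]. The basic degenerate case is fourth-order growth,

$$f(x)-f^*\ \ge\ \frac{c}{24}\operatorname{dist}(x,S)^4. \tag{4}$$

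Already for $f(x)=x^4$, gradient descent with a small constant step needs order $\varepsilon^{-2}$ iterations to reach distance $\varepsilon$. Third-order regularization methods can converge linearly at this level of degeneracy (see [7]), but each step requires minimizing a quartic model. First-order linear rates are known for special structures, such as overparameterized factorizations [8] and consistent quartic regression [9].

The closest work is that of Davis, Drusvyatskiy and Jiang [10] in 2024. They assume (4) and constant rank of the Hessian on $S$. By alternating many short gradient steps with one long step, they obtain a local bound of $O(\log^2(1/\varepsilon))$ gradients. To our knowledge, no better dimension-free first-order bound has been published for this class.

We prove the local bound

$$O\big(\sqrt\kappa\,\log\kappa\,\log(1/\varepsilon)\big)$$

for $C^5$ functions of this class (Theorem 3.1). Here the derivatives are normalized, $1/\kappa$ is a lower bound for the nonzero Hessian eigenvalues on $S$, and the implied constant depends only on $c$ and $t$. Apart from $\log\kappa$, this is the complexity of strongly convex problems. Theorem 4.1 gives the corresponding lower bounds.

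Appending derivatives of an equation to make a singular root regular is called deflation [11,12], and a related idea underlies the $p$-factor methods [13]. The difficulty in large dimension is to find a direction of differentiation that regularizes a large and unknown null space. Our key observation is that every failure of the deflated iteration supplies a correction to this direction, and that (4) permits only $O(c^{-2})$ corrections, whatever the dimension.

## 2. The deflated system and the new algorithm

Fix $x^*\in S$ and let $A=\nabla^2f(x^*)$, with pseudoinverse $A^+$. Let $P$ be the orthogonal projector onto $V=\ker A$, and let $Q=I-P$. Both act blockwise on $\mathbb R^{3n}$. A symmetric multilinear form with one or two free arguments is identified with a vector or a matrix. All norms are Euclidean or induced by the Euclidean norm.

For $f(x)=x^4$, the zero of $f'$ is triple but the zero of $f'''$ is simple. In $n$ variables, we accordingly look for a parabola along which the gradient vanishes to second order. For $X=(x,a,b)\in\mathbb R^{3n}$, define

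$$E(X)=\big(\nabla f(x),\ \ \nabla^2f(x)a,\ \ \nabla^2f(x)b+D^3f(x)[a,a]\big). \tag{5}$$

These are the value and first two derivatives of $\tau\mapsto\nabla f(x+\tau a+\tfrac12\tau^2b)$ at $\tau=0$.

Given a probe vector $q\in\mathbb R^n$, put

$$a^*=Pq,\qquad b^*=-A^+D^3f(x^*)[a^*,a^*],\qquad X^*=(x^*,a^*,b^*).$$

Since $x^*$ is a minimizer, the form $D^3f(x^*)$ vanishes on $V\times V\times V$. Hence $E(X^*)=0$. With all derivatives taken at $x^*$, the Jacobian is

$$J=E'(X^*)=\begin{pmatrix}A&0&0\\ D^3f[a^*]&A&0\\ D^3f[b^*]+D^4f[a^*,a^*]&2D^3f[a^*]&A\end{pmatrix}.$$

The matrix $P+QJ$ is block triangular. Its diagonal blocks equal $P+A$, whose inverse is $P+A^+$. We may therefore define

$$\mathcal R=(P+QJ)^{-1},\qquad \mathcal L=I-PJ\mathcal RQ,\qquad B=\mathcal LJ\mathcal R. \tag{6}$$

Note that $\mathcal L^{-1}=I+PJ\mathcal RQ$.

These operators involve the unknown point $x^*$, but they are needed only to a fixed accuracy $\xi$ that does not depend on $\varepsilon$. We write $u'\approx Zu$ when

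$$\|u'-Zu\|\le\xi\|u\|.$$

Lemma 3.2 shows how to compute such products from gradients near $x_1$. The accuracy $\xi$ is fixed in Section 3, and the other parameters are

$$N=\lceil10^4c^{-2}\rceil,\quad \eta=N^{-4},\quad \ell=N^4+t,\quad \lambda=c/7,\quad N_0=\lceil3\lambda^{-2}\ln(1/\eta)\rceil .$$

**Algorithm 1**

The algorithm stops as soon as a current point ($x$ in Step 3, or $x'$ in Step 5) has gradient norm at most $\varepsilon^4$, and it returns that point.

**Step 1.** Choose $x_1$ and set $q=0$.

**Step 2.** Begin a new stage, with $X^*$ and (6) determined by $q$. Compute $X_1$ with first block $x_1$ and $\|X_1-X^*\|\le\xi$. Set $k=1$.

**Step 3.** Let $x$ be the first block of $X_k$. Compute $\tilde E_k$ with $\|\tilde E_k-E(X_k)\|\le\xi\|\nabla f(x)\|$. Then compute $\tilde F_k\approx\mathcal L\tilde E_k$ and $G_k\approx B^T\tilde F_k$. If $\|G_k\|\le\eta\|\tilde F_k\|$, go to Step 5.

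**Step 4.** Compute $d_k$ from (3) with $G$ in place of $g$, so that $d_1=-G_1$ and $y_{k-1}=G_k-G_{k-1}$. Set

$$\alpha_k=\frac{\|G_k\|^2}{\ell\|d_k\|^2},\qquad s_k=\alpha_kd_k,\qquad X_{k+1}=X_k+u_k,\quad u_k\approx\mathcal Rs_k .$$

Increase $k$ by one and return to Step 3.

**Step 5.** Set $x'=x$ and perform the following round $N_0$ times.

- (a) Replace $x'$ by $x'-u$, where $u\approx A^+\nabla f(x')$. Repeat until a replacement fails to halve the gradient norm, and keep this last replacement.
- (b) Replace $x'$ by $x'-\lambda\nabla f(x')/\|\nabla f(x')\|^{2/3}$.

**Step 6.** Compute $u\approx P(x-x')$ and choose $e=\pm u/\|u\|$ with $q^Te\ge0$. Replace $q$ by $q+e$ and return to Step 2.

The step length in Step 4 is of the type studied in [14]. A round of Step 5 is a preconditioned variant of an epoch of [10], but here it is used only a bounded number of times.

## 3. Convergence analysis of Algorithm 1

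**Assumption 1.** Let $\kappa\ge2$ and $0<c\le1$, and let $\Omega$ be the unit ball centred at $x^*\in S$.

A. The function $f$ is $C^5$ on $\Omega$, and $\|D^jf\|\le1$ there for $2\le j\le5$.

B. Inequality (4) holds on $\Omega$.

C. At each point of $S\cap\Omega$, every nonzero eigenvalue of $\nabla^2f$ is at least $1/\kappa$.

After rescaling $x$ and $f$, this covers every $C^5$ function with fourth-order growth near $x^*$ whose Hessian has constant rank on $S$ near $x^*$. The rank condition is automatic for an isolated minimizer.

In the proofs we take $x^*=0$ and $f^*=0$. The letter $K$ denotes constants depending only on $c$ and $t$. The letter $C$, and every constant hidden in $O(\cdot)$ in this section, is at most $K\kappa^j$ for an absolute exponent $j$.

We fix a radius $\delta$ small enough for the finitely many requirements of the form $C\delta\le1$ that occur below, and we set $\xi=\delta^2$. This can be done with

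$$\ln(1/\xi)\le K\ln\kappa. \tag{7}$$

In Lemmas 3.2 and 3.4–3.7 we assume $\|q\|\le N$. Then $X^*$, $J$, $\mathcal R$, $\mathcal L$ and $\mathcal L^{-1}$ all have norm at most $C$.

### 3.1 The descent property and the cost of one iteration

The first lemma is the descent property of [4, Theorem 3.1]. It is algebraic, so the vectors $G_k$ need not be exact gradients.

**Lemma 3.1.** In Step 4, $G_k^Td_k\le-\|G_k\|^2$. In particular, $\|d_k\|\ge\|G_k\|$.

**Proof.** The case $k=1$ is clear. For $k\ge2$, the two terms containing $y_{k-1}$ cancel, leaving

$$G_k^Td_k=-\|G_k\|^2-(1+t)\alpha_{k-1}\frac{(G_k^Td_{k-1})^2}{\|G_{k-1}\|^2}.\qquad\blacksquare$$

**Lemma 3.2.** There is $r=r(\kappa,c,t)>0$ with the following property. If $\|x_1-x^*\|\le r$, then $X_1$ and each product marked $\approx$ can be computed from at most $K\sqrt\kappa\ln\kappa$ gradients. If $\|X_k-X^*\|\le\delta$, then $\tilde E_k$ can be computed from three gradients. The number of stored vectors is bounded by an absolute constant.

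**Proof.** For unit vectors $u_1,\dots,u_j$ with $1\le j\le3$, the quotient

$$r^{-j}\sum_{I\subseteq\{1,\dots,j\}}(-1)^{j-|I|}\,\nabla f\Big(x_1+r\sum_{i\in I}u_i\Big) \tag{8}$$

is an average of $D^{j+1}f[u_1,\dots,u_j]$ over points within $4r$ of $x^*$. It therefore differs from $D^{j+1}f(x^*)[u_1,\dots,u_j]$ by at most $4r$. Vectors of other lengths are handled by scaling.

Let $0<\xi'<1$. Let $\pi$ be the Chebyshev polynomial of degree $m$ for $[1/\kappa,1]$, normalized by $\pi(0)=1$. On that interval, $|\pi|\le2e^{-2m/\sqrt\kappa}$. The function $\pi_1(s)=(1-\pi(s))^2/s$ is a polynomial with $\pi_1(0)=0$. For $m=\lceil\sqrt\kappa\ln(12\kappa/\xi')\rceil$, Assumption 1C gives

$$\|\pi(A)-P\|\le\xi'/2,\qquad\|\pi_1(A)-A^+\|\le\xi'/2 .$$

Evaluate these polynomials by Horner's rule, using (8) for each product with $A$. The coefficients and the number of operations depend only on $\kappa$ and $m$. Thus, if $r$ is small in terms of $\kappa$ and $\xi'$, we obtain $Pu$ and $A^+u$ with error at most $\xi'\|u\|$ from at most $4m$ gradients each.

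Now use forward substitution in (6). The vectors $a^*,b^*$ and products with $\mathcal R,\mathcal L,B^T$ each require an absolutely bounded number of sums and of applications of $P$, $A^+$ and (8). Every factor has norm at most $C$. It suffices to take $\xi'=\xi/C$ and $r\le\xi'/4$. The cost then follows from (7).

Finally, apply central differences to $\tau\mapsto\nabla f(x+\tau a+\frac12\tau^2b)$, where $X_k=(x,a,b)$. They give $E(X_k)$ with error $O(\tau)$, so we take $\tau=\xi\|\nabla f(x)\|/C$. ∎

From now on we assume $\|x_1-x^*\|\le r$.

### 3.2 The function and the deflated system near a minimizer

We use a Lyapunov–Schmidt reduction. Let

$$\Psi(x)=Px+Q\nabla f(x).$$

The matrix $\Psi'(0)=P+A$ has spectrum in $[1/\kappa,1]$, and $\|\Psi'(x)-\Psi'(0)\|\le\|x\|$. By the inverse function theorem, $\Psi$ is injective on $\|x\|<1/(2\kappa)$, and its inverse $\chi$ is defined on the open ball of radius $1/(4\kappa^2)$ about $0$. We have $\|\chi'\|\le2\kappa$. Differentiating $\Psi\circ\chi=\mathrm{id}$ bounds the derivatives of $\chi$ up to order four by $C$.

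On this ball, put

$$\Gamma=\nabla f\circ\chi,\qquad h=(f\circ\chi)|_V,\qquad S_0=\{v\in V:h(v)=0\}.$$

Thus $h$ is the restriction of $f$ to the Morse ravine of [10]. We have $P\chi(y)=Py$ and $Q\Gamma(y)=Qy$. For $v,p\in V$, it follows that $\Gamma(v)\in V$ and

$$Dh(v)p=\Gamma(v)^TP\chi'(v)p=\Gamma(v)^Tp .$$

Hence $\nabla h=\Gamma|_V$. In particular, $h$ is $C^5$ with derivatives bounded by $C$.

To a point $x$ with $\|x\|=O(\delta)$ we attach

$$v=Px,\qquad w=Q\nabla f(x),\qquad z=v-\bar v,\qquad\rho=\|z\|,$$

where $\bar v$ is a point of $S_0$ nearest to $v$. Define

$$T[u_1,u_2,u_3,u_4]=D^4h(0)[Pu_1,Pu_2,Pu_3,Pu_4].$$

Let $\Pi$ be the orthogonal projector onto the orthogonal complement of $\{u:T[u,\cdot,\cdot,\cdot]=0\}$. The range of $\Pi$ lies in $V$ and contains every vector $T[z,z,z]$.

**Lemma 3.3.** Under Assumption 1, the following statements hold.

(a) The derivatives of $h$ of orders one, two and three vanish on $S_0$. If $\bar v,\bar v'\in S_0$ have norm $O(\delta)$, then $\|T[\bar v-\bar v',\cdot,\cdot,\cdot]\|=O(\delta\|\bar v-\bar v'\|)$.

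(b) $\|T\|\le1$, and $T[u,u,u,u]\ge c\|\Pi u\|^4$ for all $u$.

(c) If $\|x\|=O(\delta)$, then

$$\nabla f(x)=\tfrac16T[z,z,z]+w+O(\delta\rho^3+\delta\|w\|),\qquad T[z,z,z,z]\ge(c-C\delta)\rho^4, \tag{9}$$

and $\operatorname{dist}(x,S)\le\|\nabla f(x)\|^{1/4}$.

**Proof.** (a) Let $\bar v\in S_0$ and $\bar x=\chi(\bar v)\in S$. Since $\|\nabla^2f(\bar x)-A\|<1/\kappa$, Weyl's inequality and Assumption 1C show that $\nabla^2f(\bar x)$ has the rank of $A$. The same is true of $\Gamma'(\bar v)=\nabla^2f(\bar x)\chi'(\bar v)$.

With respect to $V\oplus V^\perp$, the matrix $\Gamma'(\bar v)$ is block triangular, with diagonal blocks $\nabla^2h(\bar v)$ and $I$. Hence $\nabla^2h(\bar v)=0$. Since $\bar v$ minimizes $h$, the first and third derivatives vanish as well. The last claim follows by integrating $D^4h=D^4h(0)+O(\delta)$ from $\bar v'$ to $\bar v$.

(b) Let $v\in V$ have norm $O(\delta)$, and let $\bar x\in S$ be nearest to $\chi(v)$. Then $\Psi(\bar x)=P\bar x\in S_0$, so

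$$h(v)\ge\tfrac c{24}\|\chi(v)-\bar x\|^4\ge\tfrac c{24}\operatorname{dist}(v,S_0)^4. \tag{10}$$

Fix $p\in V$, and let $v_s\in S_0$ be nearest to $sp$. Since $\|v_s\|\le2s\|p\|$, the quotient $v_s/s$ has a limit $p_0$ along some sequence $s\downarrow0$. Dividing $D^3h(v_s)=0$ by $s$ gives $T[p_0,\cdot,\cdot,\cdot]=0$, that is, $\Pi p_0=0$. By (10),

$$T[p,p,p,p]=\lim 24s^{-4}h(sp)\ge c\|p-p_0\|^4\ge c\|\Pi p\|^4 .$$

For the upper bound, note that $f$ is convex on the part of $v+V^\perp$ where $\|x\|<1/(2\kappa)$, and that $\chi(v)$ is a stationary point of this restriction. Thus $h(v)\le f(v)\le\|v\|^4/24$, which gives $0\le T[u,u,u,u]\le\|u\|^4$. By Banach's theorem [15], the norm of a symmetric multilinear form on a Euclidean space is attained at equal arguments. Hence $\|T\|\le1$.

(c) Taylor expansion at $\bar v$ gives

$$h(v)=\tfrac1{24}T[z,z,z,z]+O(\delta\rho^4),\qquad\nabla h(v)=\tfrac16T[z,z,z]+O(\delta\rho^3).$$

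Since $P\Gamma'(0)=PA\chi'(0)=0$, we also have

$$P\nabla f(x)=P\Gamma(v+w)=\nabla h(v)+O(\delta\|w\|).$$

Together with (10), this proves (9). Taking the inner product of the first relation in (9) with $z$ gives $\rho^3\le C\|\nabla f(x)\|$. Therefore

$$\operatorname{dist}(x,S)\le\|\chi(v+w)-\chi(\bar v)\|\le C(\rho+\|w\|)\le C\|\nabla f(x)\|^{1/3}.$$

This is at most $\|\nabla f(x)\|^{1/4}$, because $\|\nabla f(x)\|=O(\delta)$. ∎

The next lemma shows that preconditioning reduces the Jacobian to an identity block and the matrix

$$M=T[q,q,\cdot,\cdot]=PMP,\qquad\|M\|\le N^2 .$$

**Lemma 3.4.** For $\zeta=(\zeta_0,\zeta_1,\zeta_2)\in\mathbb R^{3n}$,

$$B\zeta=Q\zeta+(0,0,M\zeta_0). \tag{11}$$

In particular, $\|B\|^2\le N^4\le\ell$. Moreover, if $X=(x,a,b)$ and $\|X-X^*\|\le\delta$, then

$$\mathcal LE(X)=B\zeta+O(\delta\|\zeta\|)\qquad\text{for }\ \zeta=(z,0,0)+QE(X). \tag{12}$$

**Proof.** For a map $H$, let

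$$\hat H(x,a,b)=\big(H(x),\ H'(x)a,\ H'(x)b+H''(x)[a,a]\big).$$

By the chain rule, this operation respects composition. Hence $E=\hat\Gamma\circ\hat\Psi$, where $\hat\Psi(X)=PX+QE(X)$. At $Y^*=\hat\Psi(X^*)=(0,a^*,0)$, we obtain $\hat\Gamma'(Y^*)=J\mathcal R$.

The identity $Q\hat\Gamma(Y)=QY$ gives $QJ\mathcal R=Q$. Thus

$$B=J\mathcal R-PJ\mathcal RQ=Q+PJ\mathcal RP .$$

For $v,p,p'\in V$ we have

$$\hat\Gamma(v,p,p')=\big(\nabla h(v),\ \nabla^2h(v)p,\ \nabla^2h(v)p'+D^3h(v)[p,p]\big). \tag{13}$$

By Lemma 3.3(a), the derivative of (13) at $Y^*$ sends $(\zeta_0,\zeta_1,\zeta_2)\in V^3$ to $(0,0,M\zeta_0)$. This proves (11). The two terms in (11) are orthogonal and depend on $Q\zeta$ and $P\zeta$ respectively, which gives the norm bound.

Now put $Y=\hat\Psi(X)$ and $\bar Y=(\bar v,Pa,Pb)$. Both lie within $O(\delta)$ of $Y^*$, and $Y-\bar Y=\zeta$. By (13) and Lemma 3.3(a), $\hat\Gamma(\bar Y)=0$. The second derivative of $\hat\Gamma$ is bounded by $C$ near $Y^*$, so

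$$E(X)=\hat\Gamma(Y)-\hat\Gamma(\bar Y)=J\mathcal R\zeta+O(\delta\|\zeta\|).$$

Multiplying by $\mathcal L$ gives (12). ∎

### 3.3 Linear convergence of Algorithm 1

We first show that the CG iteration converges linearly for as long as it runs.

**Lemma 3.5.** In each stage, all iterates satisfy $\|X_k-X^*\|\le\delta$, and Step 4 is executed at most $K\ln(1/\varepsilon)$ times, for $0<\varepsilon\le1/2$.

**Proof.** Put $F_k=\mathcal LE(X_k)$, so that $\|F_1\|=O(\xi)$. On the ball $\|X-X^*\|\le\delta$ we have $E'(X)=J+O(\delta)$. While the iterates stay in this ball,

$$\begin{aligned}\tilde F_k&=F_k+O(\delta\|F_k\|),\\ G_k&=B^TF_k+O(\delta\|F_k\|),\\ F_{k+1}&=F_k+Bs_k+O(\delta\|s_k\|).\end{aligned} \tag{14}$$

We prove by induction that every execution of Step 4 satisfies

$$\|d_k\|\le5\|G_k\|,\qquad\|X_{k+1}-X^*\|\le\delta,\qquad\|F_{k+1}\|^2\le\Big(1-\frac{\eta^2}{104\,\ell}\Big)\|F_k\|^2. \tag{15}$$

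The first of these inequalities, Lemma 3.1 and the test in Step 3 imply

$$\|F_k\|\le\frac{2\|G_k\|}\eta,\qquad\frac{\|G_k\|}{5\ell}\le\|s_k\|\le\frac{\|G_k\|}\ell,\qquad\alpha_k\ge\frac1{25\ell}. \tag{16}$$

Assume (15) for all smaller indices. For $k=1$, the bound on $d_k$ is clear. For $k\ge2$, relations (14)–(16) give

$$y_{k-1}=B^TBs_{k-1}+O(\delta\|s_{k-1}\|),$$

so $\|y_{k-1}\|\le\frac32\ell\|s_{k-1}\|$. The step length satisfies $\|s_{k-1}\|\|d_{k-1}\|=\|G_{k-1}\|^2/\ell$, and $1+t\le\ell$. Thus (3) yields

$$\|d_k\|\le\|G_k\|\Big(1+\frac{(2\|y_{k-1}\|+(1+t)\|s_{k-1}\|)\,\|d_{k-1}\|}{\|G_{k-1}\|^2}\Big)\le5\|G_k\| .$$

Next, $\|X_{i+1}-X_i\|=O(\|F_i\|)$ for $i\le k$, and these norms $\|F_i\|$ decrease geometrically. Hence $\|X_{k+1}-X^*\|\le C\xi\le\delta$.

Finally, Lemma 3.1 and $\|B\|^2\le\ell$ give

$$\begin{aligned}\|F_{k+1}\|^2&=\|F_k\|^2+2G_k^Ts_k+\|Bs_k\|^2+O(\delta\|G_k\|^2)\\&\le\|F_k\|^2-(\alpha_k-C\delta)\|G_k\|^2\le\|F_k\|^2-\frac{\|G_k\|^2}{26\,\ell}.\end{aligned}$$

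With (16), this completes the induction.

The gradient of $f$ at the first block of $X_k$ has norm at most $C\|F_k\|$, and $C\|F_1\|\le1$. The contraction factor in (15) depends only on $c$ and $t$. So the stopping test is met within $K\ln(1/\varepsilon)$ iterations, unless Step 5 is entered earlier. ∎

When the CG iteration is abandoned, the error is nearly a null vector of $M$.

**Lemma 3.6.** On entry to Step 5, the point $x$ satisfies $\rho>0$, $\|Mz\|\le4\eta\rho$ and $\|\nabla f(x)\|\le\rho$.

**Proof.** Write $X=X_k$ and $F=F_k$, and take $\zeta$ from (12). The algorithm has not stopped, so $F\ne0$ and hence $\zeta\ne0$. The test in Step 3 and (14) give $\|B^TF\|\le2\eta\|F\|$. By (12),

$$\|F\|^2=F^TB\zeta+O(\delta\|F\|\|\zeta\|)\le(2\eta+C\delta)\|F\|\|\zeta\| .$$

Using (12) again, and then (11), we obtain

$$\big(\|QE(X)\|^2+\|Mz\|^2\big)^{1/2}=\|B\zeta\|\le3\eta\|\zeta\| .$$

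Since $\|\zeta\|\le\rho+\|QE(X)\|$, it follows that $0<\|\zeta\|\le\frac43\rho$. Thus $\|Mz\|\le4\eta\rho$ and $\|w\|\le\|QE(X)\|\le4\eta\rho$. By (9), $\|\nabla f(x)\|\le\rho^3+2\|w\|\le\rho$. ∎

The vector $z$ is unknown. Steps 5 and 6 produce a computable substitute.

**Lemma 3.7.** Step 5 performs at most $K\ln(1/\varepsilon)$ replacements, for $0<\varepsilon\le1/2$, and all its points have norm $O(\delta)$. If the algorithm does not stop there, then $e$ is well defined and

$$\|Me\|\le3N^{-2},\qquad\|e-\Pi e\|=O(\delta). \tag{17}$$

**Proof.** Let $\rho_i$ be the value of $\rho$ after $i$ rounds. We show by induction that round $i+1$ starts with gradient norm at most $\rho_i$, has path length at most $5\kappa\rho_i$, and ends with $\rho_{i+1}\le(1-\lambda^2/3)\rho_i$. The first round starts correctly by Lemma 3.6. These bounds limit the total path to $15\kappa\lambda^{-2}\rho_0=O(\delta)$, so Lemma 3.3 applies at each step of the induction.

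*Part (a).* At a point with gradient $g$, the step satisfies $\|u\|\le2\kappa\|g\|$ and $\|Pu\|\le\xi\|g\|$. The gradients at which steps are taken have norms summing to at most $2\rho_i$. Part (a) therefore has path length at most $4\kappa\rho_i$, and it moves $v$ by at most $2\xi\rho_i$. By the stopping test, it has at most $1+4\log_2(1/\varepsilon)$ steps.

The gradient after a step is

$$g^+=g-Au+O(\delta\|u\|)=Pg+O(\delta\|g\|).$$

At the last step, $\|g^+\|>\|g\|/2$. Hence $\|Qg^+\|=O(\delta\|g^+\|)$.

*Part (b).* Let $g,z,\rho$ refer to the end of part (a), so that $|\rho-\rho_i|\le2\xi\rho_i$. Since $\|w\|=O(\delta\|g\|)$, relation (9) gives

$$g=\tfrac16T[z,z,z]+O(\delta\rho^3),\qquad g^Tz\ge\lambda\rho^4,\qquad\lambda\rho^3\le\|g\|\le\rho^3 .$$

The step $u=\lambda g/\|g\|^{2/3}$ consequently satisfies

$$\|u\|\le\lambda\rho,\qquad u^Tz\ge\lambda^2\rho^2,\qquad\|u-\Pi u\|=O(\delta\rho).$$

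It follows that

$$(1-\lambda)\rho\le\rho_{i+1}\le\|z-Pu\|\le\sqrt{1-\lambda^2}\,\rho\le(1-\lambda^2/3)\rho_i .$$

The new gradient has norm at most $\rho^3+\lambda\rho\le\rho_{i+1}$. This completes the induction.

*Step 6.* Let $v,\bar v,z$ belong to the entry point $x$, and let $v',\bar v',z'$ belong to the final point $x'$. By the choice of $N_0$, $\|z'\|\le\eta\rho_0$. Summing over the rounds gives

$$\|x-x'\|=O(\rho_0),\qquad\|(I-\Pi)(v-v')\|=O(\delta\rho_0).$$

The vector computed in Step 6 is thus $u=v-v'+O(\delta\rho_0)$. Since $\|v-v'\|\ge(1-\eta)\rho_0$, we have $\|u\|\ge\rho_0/2$. This proves the second relation in (17).

For the first, write $v-v'=z-z'+(\bar v-\bar v')$, where $\|\bar v-\bar v'\|=O(\rho_0)$. Lemmas 3.6 and 3.3(a) give

$$\|Mu\|\le(4\eta+N^2\eta+C\delta)\rho_0\le\tfrac32N^{-2}\rho_0 .$$

Dividing by $\|u\|$ completes the proof. ∎

We can now prove the main result.

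**Theorem 3.1.** Let $\kappa\ge2$, $0<c\le1$ and $t>0$. There are constants $K=K(c,t)$ and $r=r(\kappa,c,t)>0$ such that the following holds in every dimension $n$. If $f$ satisfies Assumption 1, $\|x_1-x^*\|\le r$ and $0<\varepsilon\le1/2$, then Algorithm 1 returns a point $x$ with

$$\operatorname{dist}(x,S)\le\varepsilon,\qquad\|\nabla f(x)\|\le\varepsilon^4,$$

after at most

$$K\sqrt\kappa\,\ln\kappa\,\ln(1/\varepsilon)$$

gradient evaluations. It uses no function values, and the number of stored vectors is bounded by an absolute constant.

**Proof.** We claim that the algorithm stops during its first $N$ stages. Suppose it does not. Then it generates probe vectors

$$q_0=0,\qquad q_{j+1}=q_j+e_j,\qquad0\le j<N .$$

Since $\|q_j\|\le j$, the preceding lemmas apply to all these stages. The choice of sign in Step 6 gives $\|q_{j+1}\|^2\ge\|q_j\|^2+1$. Hence the norms increase, and

$$\|q_N\|^2\ge N. \tag{18}$$

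Put $T_j=T[q_j,q_j,q_j,q_j]$ and $M_j=T[q_j,q_j,\cdot,\cdot]$. By (17) and $\|T\|\le1$,

$$\begin{aligned}T_{j+1}-T_j&=4q_j^TM_je_j+6e_j^TM_je_j+4T[q_j,e_j,e_j,e_j]+T[e_j,e_j,e_j,e_j]\\&\le3(4N+6)N^{-2}+4\|q_j\|+1\ \le\ 6\|q_N\| .\end{aligned}$$

Summing and using (18), we get $T_N\le6N\|q_N\|\le6\|q_N\|^3$.

On the other hand, (17) gives $\|\Pi q_N\|\ge\|q_N\|-CN\delta\ge\|q_N\|/2$. Lemma 3.3(b) then yields $T_N\ge c\|q_N\|^4/16$.

The two bounds imply $\|q_N\|\le96/c$. By (18), $N\le9216\,c^{-2}$, which contradicts the definition of $N$. The claim is proved.

By Lemmas 3.5 and 3.7, each stage has at most $K\ln(1/\varepsilon)$ steps. By Lemma 3.2, each step costs at most $K\sqrt\kappa\ln\kappa$ gradients. The returned point has norm $O(\delta)$, so Lemma 3.3(c) gives $\operatorname{dist}(x,S)\le\varepsilon$. ∎

The tolerance $\varepsilon$ enters only the stopping test. If the run is continued, the distance to $S$ of the iterate with the smallest gradient so far therefore tends to zero R-linearly.

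## 4. Lower bounds and discussion

A deterministic first-order method may evaluate $f$ and $\nabla f$ at arbitrary points chosen from its previous answers, and may return any point. We use the resisting oracle of Nemirovski and Yudin [16]. Adding a radial term to a hard quadratic follows an idea used in [17].

**Theorem 4.1.** Let $\kappa\ge32$, $k\ge1$ and $\Delta>0$. Consider a deterministic first-order method that starts at $x_1=0$ and makes $k$ evaluations. In each case below, there are a dimension $n$ and a function $f$ with a unique minimizer $x^*$, $\|x^*\|=\Delta$, for which the returned point $\hat x$ satisfies

$$\|\hat x-x^*\|\ge\tfrac12\Delta\,e^{-6k/\sqrt\kappa}. \tag{19}$$

(i) If $\Delta\le\kappa^{-1/2}$, then $f$ can be a quartic polynomial satisfying Assumption 1 with $c=1/20$.

(ii) If $\Delta\le\kappa^{-2}$, then $f$ can be a convex function satisfying Assumption 1A, with $\nabla^2f(x^*)=0$ and $f(x)-f^*\ge c_0\|x-x^*\|^5$. Here $c_0>0$ is an absolute constant.

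**Proof.** Put $\theta=1-\sqrt{8/\kappa}\ge1/2$. Choose $m>k$ with $\theta^{2m}\le\frac34\theta^{2k}$, and let $n=m+k+1$. For orthonormal vectors $u_1,\dots,u_m$, write $\omega_i=u_i^Tx$ and define

$$\phi(x)=\frac1{16}\Big[(\omega_1-\beta)^2+\sum_{i<m}(\omega_{i+1}-\theta\omega_i)^2\Big]+\frac1{2\kappa}\Big(\|x\|^2-\sum_{i\le m}\omega_i^2\Big).$$

The bidiagonal matrix with entries $1$ and $-\theta$ has singular values in $[1-\theta,2]$. Hence $\nabla^2\phi$ has spectrum in $[1/\kappa,1/2]$. The minimum of $\phi$ is zero and is attained at $x^*=\beta\sum_i\theta^{i-1}u_i$. Choose $\beta>0$ so that $\|x^*\|=\Delta$, and write $D=\|x-x^*\|$.

For (i), take

$$f(x)=\phi(x)+\tfrac1{100}\big(\|x\|^2-\Delta^2\big)^2 .$$

For $\|x\|\le2$, the derivatives of orders two to five of the second term have norm at most $0.48$. Thus Assumption 1A holds, and 1C holds because $\nabla^2f(x^*)\succeq I/\kappa$. If $D\le4\Delta$, then $\phi\ge D^2/(2\kappa)\ge D^4/32$. If $D\ge4\Delta$, then $\|x\|^2-\Delta^2\ge D^2/2$, so $f\ge D^4/400$. This proves 1B.

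For (ii), let $\psi(s)=(s-2)^6/s$ for $s\ge2$, and $\psi(s)=0$ otherwise. This function is convex, nondecreasing and $C^5$. Take

$$f(x)=\gamma\big(\phi(x)^2+\Delta^5\psi(\|x\|/\Delta)\big).$$

For $j\le5$, the $j$-th derivative of the radial term is bounded by an absolute multiple of $\|x\|^{5-j}$. So Assumption 1A holds for a small absolute constant $\gamma$. The function $f$ is convex, and its Hessian vanishes at $x^*$. If $D\le4\Delta$, then $\phi^2\ge D^4/(4\kappa^2)\ge D^5/16$. If $D\ge4\Delta$, then $\|x\|\ge3D/4\ge3\Delta$, and the radial term is at least $3^{-6}\|x\|^5$. This proves the growth bound.

It remains to choose the vectors $u_j$. Regard $\hat x$ as query number $k+1$. Choose $u_j$ orthogonal to $u_1,\dots,u_{j-1}$ and to the first $\min\{j,k+1\}$ queries. At query $j$ we then have $\omega_i=0$ for $i\ge j$. The value and gradient there depend only on the query and on $u_1,\dots,u_j$, so the construction is consistent.

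Since $\hat x$ is orthogonal to $u_{k+1},\dots,u_m$,

$$\|\hat x-x^*\|^2\ge\Delta^2\,\frac{\theta^{2k}-\theta^{2m}}{1-\theta^{2m}}\ge\frac{\Delta^2\theta^{2k}}4 .$$

Finally, $\ln\theta\ge-2\sqrt{8/\kappa}\ge-6/\sqrt\kappa$, which gives (19). ∎

Theorem 4.1 has three consequences for dimension-free bounds on deterministic first-order methods.

1. **The rate is nearly optimal.** Let $c\le1/20$, $\kappa\ge32$ and $\Delta=\min\{r,\kappa^{-1/2}\}$. Case (i) shows that at least $\frac16\sqrt\kappa\ln(\Delta/(2\varepsilon))$ evaluations are needed. As $\varepsilon\to0$, this matches Theorem 3.1 up to the factor $K\ln\kappa$.
2. **The gap is needed.** Take $\Delta=4\varepsilon=\kappa^{-1/2}$ in case (i). Under Assumptions 1A and 1B alone, with $c=1/20$, at least a constant times $1/\varepsilon$ evaluations are needed.
3. **The growth order cannot be raised to five.** Take $\Delta=4\varepsilon=\kappa^{-2}$ in case (ii). Assumption 1C holds with any constant, yet at least a constant times $\varepsilon^{-1/4}$ evaluations are needed.

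Theorem 3.1 has some limitations. It is local, it assumes exact arithmetic, and the method must be given $\kappa$ and $c$. The constants are large, and we make no claim about practical speed. In a particular family of problems, $c$ may itself depend on $n$, as it does for $\sum_ix_i^4$.

The theorem also concerns Algorithm 1, not the unmodified method of [4]. The direction (3) enters through its descent identity and its length bound, so other directions with these two properties would also serve. The factor $\sqrt\kappa$ comes from the Chebyshev preconditioner.

## 5. Application to robotic and factorization models

The three-link planar arm of [4] has link lengths $\iota_i>0$, joint angles $\Phi_i$ and end-effector position

$$\Upsilon(\Phi)=\sum_{i=1}^3\iota_i(\cos\varphi_i,\ \sin\varphi_i),\qquad\varphi_i=\Phi_1+\dots+\Phi_i .$$

Consider a target at full reach, which we may take to be $p=(\iota_1+\iota_2+\iota_3,\,0)$, and let $f(\Phi)=\frac12\|\Upsilon(\Phi)-p\|^2$. The minimizer $\Phi=0$ is isolated and its Hessian has rank one, so quadratic growth fails. However,

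$$f(\Phi)\ge\frac12\Big(\sum_i\iota_i(1-\cos\varphi_i)\Big)^2,$$

and the right side is at least a positive multiple of $\|\Phi\|^4$ for $\|\Phi\|\le1$. A multiple of $f$ therefore satisfies Assumption 1, and Algorithm 1 converges linearly near the stretched posture.

In the second model, both the rank and the nullity of the Hessian grow with the dimension. Let $W$ be a positive semidefinite $d\times d$ matrix of rank less than $m$, with largest eigenvalue $1$ and smallest positive eigenvalue $\nu$. Let

$$f(U)=\tfrac1{48}\|UU^T-W\|_F^2,\qquad U\in\mathbb R^{d\times m}.$$

We check the three parts of Assumption 1 at a minimizer $\bar U$.

A. Within Frobenius distance one of $\bar U$, the spectral norm of $U$ is at most $2$. Direct differentiation then gives the required bounds.

B. The Powers–Størmer inequality [18] states that $\|Y^{1/2}-W^{1/2}\|_F^2\le\|Y-W\|_*$ for positive semidefinite matrices, where $\|\cdot\|_*$ is the nuclear norm. Put $Y=UU^T$ and minimize $\|U-\bar UO\|_F$ over orthogonal $O$. This gives

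$$\operatorname{dist}(U,S)^2\le\operatorname{tr}Y+\operatorname{tr}W-2\|W^{1/2}Y^{1/2}\|_*\le\|Y^{1/2}-W^{1/2}\|_F^2\le\sqrt{2m}\,\|Y-W\|_F .$$

Hence (4) holds with $c=1/(4m)$.

C. The Hessian at $\bar U$ is $\mathcal J^*\mathcal J/24$, where $\mathcal JZ=\bar UZ^T+Z\bar U^T$. On symmetric matrices, $\mathcal J\mathcal J^*Y=2(WY+YW)$, whose nonzero eigenvalues are at least $2\nu$. Thus we may take $\kappa=12/\nu$.

For fixed $m$ and $\nu$, Theorem 3.1 gives a local linear rate independent of $d$. The preconditioner of [8] obtains a linear rate by using the factorized form, whereas Algorithm 1 sees only gradients.

## 6. Conclusion

We have applied the four-term direction (3) to the deflated system (5), with a probe vector that is corrected whenever the iteration stalls. For $C^5$ functions with bounded derivatives, fourth-order growth and a Hessian gap, the results are as follows.

1. From a sufficiently close start, distance $\varepsilon$ is reached with $O(\sqrt\kappa\log\kappa\log(1/\varepsilon))$ gradients and a fixed number of vectors, in every dimension.
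2. At most $O(c^{-2})$ corrections of the probe vector occur, whatever the dimension of the null space.
3. For fixed $c\le1/20$ and $\varepsilon\to0$, the bound is optimal among deterministic first-order methods up to the factor $\log\kappa$.
4. No dimension-free logarithmic bound holds for such methods without the gap, or under fifth-order growth.

It remains open whether the factor $\log\kappa$ can be removed, what the best dependence on $c$ is, and whether the same bound can be reached without knowing $\kappa$ and $c$.

## References

[1] E. Polak and G. Ribière, "Note sur la convergence de méthodes de directions conjuguées," *Rev. Française Informat. Recherche Opérationnelle*, vol. 3, pp. 35–43, 1969.

[2] Y.-H. Dai and L.-Z. Liao, "New conjugacy conditions and related nonlinear conjugate gradient methods," *Appl. Math. Optim.*, vol. 43, pp. 87–101, 2001.

[3] L. Zhang, W. Zhou, and D.-H. Li, "A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence," *IMA J. Numer. Anal.*, vol. 26, pp. 629–640, 2006.

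[4] A. Alhawarat, S. Masmali, I. M. Sulaiman, I. A. R. Moghrabi, N. Ahmad, and S. Ismail, "A descent conjugate gradient method for large scale unconstrained optimization problems with application," doi:10.54216/IJNS.260220.

[5] A. I. Cohen, "Rate of convergence of several conjugate gradient algorithms," *SIAM J. Numer. Anal.*, vol. 9, pp. 248–259, 1972.

[6] Q. Rebjock and N. Boumal, "Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions," arXiv:2303.00096, 2023.

[7] Y. Qian and S. Pan, "A superlinear convergence framework for Kurdyka–Łojasiewicz optimization," arXiv:2210.12449, 2022.

[8] G. Zhang, S. Fattahi, and R. Y. Zhang, "Preconditioned gradient descent for overparameterized nonconvex Burer–Monteiro factorization with global optimality certification," *J. Mach. Learn. Res.*, vol. 24, 2023.

[9] I. Kuruzov, A. Vyguzov, I. Dorofeev, and A. Gasnikov, "Universal restart-free proximal acceleration with upper and lower curvature adaptation," arXiv:2611.41731, 2026.

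[10] D. Davis, D. Drusvyatskiy, and L. Jiang, "Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth," arXiv:2409.19791, 2024.

[11] T. Ojika, S. Watanabe, and T. Mitsui, "Deflation algorithm for the multiple roots of a system of nonlinear equations," *J. Math. Anal. Appl.*, vol. 96, pp. 463–479, 1983.

[12] A. Leykin, J. Verschelde, and A. Zhao, "Newton's method with deflation for isolated singularities of polynomial systems," *Theoret. Comput. Sci.*, vol. 359, pp. 111–122, 2006.

[13] A. A. Tret'yakov and J. E. Marsden, "Factor-analysis of nonlinear mappings: $p$-regularity theory," *Commun. Pure Appl. Anal.*, vol. 2, pp. 425–445, 2003.

[14] J. Sun and J. Zhang, "Global convergence of conjugate gradient methods without line search," *Ann. Oper. Res.*, vol. 103, pp. 161–173, 2001.

[15] S. Banach, "Über homogene Polynome in $(L^2)$," *Studia Math.*, vol. 7, pp. 36–44, 1938.

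[16] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley, 1983.

[17] Y. Carmon and J. C. Duchi, "First-order methods for nonconvex quadratic minimization," *SIAM Rev.*, vol. 62, pp. 395–436, 2020.

[18] R. T. Powers and E. Størmer, "Free states of the canonical anticommutation relations," *Comm. Math. Phys.*, vol. 16, pp. 1–33, 1970.
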